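# SQUARE OR DISK? A PHASE TRANSITION FOR THE FILTER SHAPE OF LEAST GAUSSIAN COMPLEXITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Filter shaping selects the support of a convolutional filter from the correlations of the data, with the aim of lowering Gaussian complexity. We ask which shape with $k$ taps actually has the least complexity, and answer the question for large $\ell_1$-bounded, zero-sum filters on stationary images. Suppose that adjacent pixels have the largest correlation $\rho$, and that correlations decay like $|z|^{-\eta}$. The optimal shapes converge to a square if $\eta>(3-\rho)/(1+\rho)$, and to a disk otherwise. A square can therefore be optimal when every level set of the correlation is round. With unequal horizontal and vertical correlations and fast decay, the optimum is a rectangle whose aspect ratio grows as an explicit power of $k$. For rapidly decaying correlations, a second sharp threshold decides whether the $n\times n$ square is *exactly* the unique optimal filter.

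## 1 INTRODUCTION

Most convolutional networks use square filters. Li et al. (2017) proposed a statistical reason for this choice. They argued that a filter has small Gaussian complexity when its pixels are strongly correlated, and they derived a design rule from this principle. In the first layer, their lasso problem soft-thresholds the correlation function $C$, so the resulting shape is a superlevel set of $|C|$.

The rule comes from an upper bound on the complexity, which leaves open what shape minimizes the complexity itself. It also does not single out the square: if $C$ decreases with Euclidean distance, the rule returns disks.

We show that the minimizer is decided by two competing terms. One is a lattice perimeter, weighted by the probability that two adjacent pixels are extreme together, and it favors squares. The other is the variance of the sum of all pixels under the filter, and it favors disks. The competition has a sharp threshold, which cannot be read from the shapes of the level sets of $C$.

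The difficulty is that all shapes have the same complexity to leading order. The effect of shape can be far smaller than the error in the usual Poisson approximation of extremes. We therefore compare two shapes directly, by cutting one into pieces and translating the pieces to form the other. A random procedure keeps the cuts short, and all pairs of pixels within a piece cancel exactly from the comparison.

## 2 COMPLEXITY ANALYSIS

### 2.1 The Gaussian Complexity of a Filter Shape

Let $X$ be a centered stationary Gaussian field on $\mathbb Z^2$, with $C(z)=\mathbb E[X(0)X(z)]$ and $C(0)=1$. A *shape* is any finite set $S\subset\mathbb Z^2$, connected or not. Write $k=|S|$ and $n=\sqrt k$, and consider the filters

$$\mathcal F_S=\Big\{X\mapsto\sum_{x\in S}w_xX(x):\ \|w\|_1\le1,\ \sum_xw_x=0\Big\}.$$

This is the class in Lemma 1 of Li et al. (2017), with the response to a constant image fixed at zero. Their bound needs such a constraint, because it involves only pixel differences and vanishes on constant images.

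Given $N$ independent images, the empirical Gaussian complexity is $\hat G_N=\mathbb E_g\sup_f\frac2N\sum_ig_if(X_i)$, with $g_i$ independent standard normals (Bartlett & Mendelson, 2002). The supremum of $\langle w,y\rangle$ over our weights is $(\max y-\min y)/2$. Given $g$, the field $\sum_ig_iX_i$ has the law of $\|g\|_2X$. Hence

$$\mathbb E\,\hat G_N(\mathcal F_S)=\frac{2\,\mathbb E\|g\|_2}{N}\,W(S),\qquad W(S):=\mathbb E\max_{x\in S}X(x).\tag{1}$$

For centered non-Gaussian images with covariance $C$, the central limit theorem and uniform integrability give $\sqrt N\,\mathbb E\hat G_N\to2W(S)$. We call $S$ **optimal** if it minimizes $W$ among all shapes of its size.

The following assumption says that correlations decay and are largest between adjacent pixels. It holds throughout.

**Assumption.** For some $\eta>0$ we have $C(z)=O(|z|^{-\eta})$. The numbers $\rho_a=C(e_a)$ satisfy $\rho_1\ge\rho_2>0$. Moreover, $C(z)<\rho_1$ for $z\in\mathbb Ze_1\setminus\{0,\pm e_1\}$, and $C(z)<\rho_2$ for $z\notin\mathbb Ze_1\cup\{\pm e_2\}$.

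### 2.2 Reduction to a Perimeter and a Variance

Let $\Phi$ be the standard normal distribution function and $\varphi_r$ the standard bivariate normal density with correlation $r$. Define

$$\tau(r)=\int_{\mathbb R}\varphi_r(u,u)\Phi(u)^k\,du,\qquad\psi(r)=\int_0^r\tau(s)\,ds.$$

Put $\tau_0=\tau(0)$ and $\psi_a=\psi(\rho_a)$. We will see that $\tau_0=k^{-2+o(1)}$ and $\psi_a=k^{-2/(1+\rho_a)+o(1)}$.

Let $b_z(S)=\#\{x\in S:x+z\notin S\}$, and abbreviate $b_{e_a}$ to $b_a$. The edge perimeter of $S$ is $2(b_1+b_2)$. Set

$$P(S)=\psi_1b_1(S)+\psi_2b_2(S),\qquad L(S)=\tau_0\sum_{0<|z|\le n}|z|^{-\eta}b_z(S),$$

$$\mathcal E(S)=P(S)-\frac{\tau_0}2\operatorname{Var}\Big(\sum_{x\in S}X(x)\Big).$$

**Theorem 1.** *There is $\delta>0$ such that, for all large $k$ and all shapes $S,S'$ of size $k$,*

$$\big|W(S)-W(S')-\mathcal E(S)+\mathcal E(S')\big|\le k^{-\delta}\big(P(S)+P(S')+L(S)+L(S')\big).\tag{2}$$

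The proof is in Appendix A. The error is controlled by boundary quantities alone, which makes (2) precise enough to identify minimizers.

## 3 THE SHAPE OF OPTIMAL FILTERS

### 3.1 Squares and Disks

Let $E_k\subset\mathbb R^2$ have area $k$. We say that optimal shapes are *asymptotic to* $E_k$ if, for every choice of optimal $S_k$, the set $S_k+[0,1)^2$ differs from a translate of $E_k$ by area $o(k)$. Define

$$\eta_c(\rho)=\frac{3-\rho}{1+\rho}\in(1,3).$$

**Theorem 2.** *Suppose that $\rho_1=\rho_2=\rho$.*

*(a) If $\eta>\eta_c(\rho)$, optimal shapes are asymptotic to an axis-parallel square.*

*(b) If $C(z)\sim c_0|z|^{-\eta}$ as $|z|\to\infty$, with $c_0>0$ and $0<\eta\le\eta_c(\rho)$, optimal shapes are asymptotic to a disk.*

The proof is in Appendix B. For regular shapes and $\eta<3$, the perimeter term varies on the scale $k^{1/2-2/(1+\rho)}$ and the variance term on the scale $k^{-\eta/2}$. These agree at $\eta_c$, where logarithmic factors decide in favor of the disk.

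### 3.2 Anisotropic Data

**Theorem 3.** *If $\eta>\eta_c(\rho_2)$, optimal shapes are asymptotic to an axis-parallel rectangle with*

$$\frac{\text{width}}{\text{height}}=\frac{\psi_1}{\psi_2}=k^{\theta+o(1)},\qquad\theta=\frac2{1+\rho_2}-\frac2{1+\rho_1}.$$

This is also proved in Appendix B. In this regime, any difference between $\rho_1$ and $\rho_2$ makes the optimal aspect ratio diverge.

### 3.3 Accounting for Corners

A limit shape does not tell us whether an actual $n\times n$ filter is optimal. That depends on the second-largest correlation.

**Theorem 4.** *Suppose that $\rho_1=\rho_2=\rho$ and that $C$ decays faster than every power. Put*

$$\rho'=\sup_{|z|>1}C(z),\qquad\Delta=\frac2{1+\rho'}-\frac2{1+\rho}.$$

*(a) If $\Delta>1/4$, then for all large $k$ every optimal shape has the least possible edge perimeter. In particular, for all large integers $n$, the $n\times n$ square is the unique optimal shape of its size, up to translation.*

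*(b) If $\Delta<1/4$, and $\rho'>0$ is attained exactly at the four lags $(\pm1,\pm1)$, then for all large $n$ the $n\times n$ square is not optimal.*

*If $C\ge0$, both statements also hold without the zero-sum constraint.*

The proof is in Appendix C. The constant $1/4$ arises because two extra units of perimeter pay for a staircase with about $k^{1/4}$ steps at one corner. Each step gains one diagonal pair of pixels.

## 4 PROBLEM DOMAINS

### 4.1 Isotropic Images

The kernels $C(z)=(1+|z|^2)^{-\eta/2}$ all have the same superlevel sets, so correlation thresholding gives the same filters for every $\eta$. By Theorem 2, the optimal limit shape is a disk for $\eta=1$ and a square for $\eta=2$.

Ruderman & Bialek (1994) measured a natural-image spectrum corresponding to $\eta\approx0.19$. Since $\eta_c>1$, an isotropic model with that decay lies in the disk phase. For such a model, Gaussian complexity does not justify large square filters.

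For $C(z)=\rho^{|z|^2}$ we have $\rho'=\rho^2$, and $\Delta>1/4$ is equivalent to $\rho^3+9\rho^2-7\rho+1<0$. This holds for $0.2\le\rho\le0.5$. Large squares are then exactly optimal, although the kernel is rotation invariant.

### 4.2 Spectrograms

A simple model with stronger correlation in time than in frequency is $C(z)=0.9^{z_1^2}\,0.5^{z_2^2}$. Thresholding gives ellipses of fixed eccentricity. Theorem 3 gives rectangles with aspect ratio about $k^{0.28}$.

## 5 RELATED WORK

The closest work in learning is Li et al. (2017), which builds on Bartlett & Mendelson (2002). It supplies the objective studied here but does not identify its minimizers.

Berman (1964) showed that maxima of weakly dependent Gaussian sequences have the same limit law as in the independent case. Rootzén (1983) found the rate $k^{-(1-\rho)/(1+\rho)}$, up to logarithms, so the role of the largest correlation and of the exponent $2/(1+\rho)$ is classical. That rate is a volume term, about $\sqrt k$ times larger than our perimeter term. Geometric corrections are known for high excursions of smooth fields on regular domains (Adler & Taylor, 2007). Theorem 1 concerns the expected maximum and is uniform over all lattice sets.

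Minimizers of the edge perimeter are well understood. The scale $k^{1/4}$ in Theorem 4 is the depth of the fluctuating boundary layer in their $k^{3/4}$ law (Mainini & Schmidt, 2020). Other lattice shape problems select a disk, as for the first Dirichlet eigenvalue (Shlapentokh-Rothman, 2010), or a square, as for the number of spanning trees (Zhang, 2026). We know of no earlier determination of the minimizers of $W$, or of a transition between these two shapes for it.

Our random matching is inspired by correlated rounding (Kleinberg & Tardos, 2002). Appendix C uses the standard cluster expansion (Kotecký & Preiss, 1986), with the inductive convergence argument of Dobrushin (1996).

## 6 CONCLUSION

The filter of least Gaussian complexity need not resemble a level set of the correlation function. Fast decay produces squares or rectangles, slow isotropic decay produces disks, and the boundary between squares and disks is explicit.

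These results concern one large linear filter, and the differences between shapes are small. In the square phase, (2) shows that the disk exceeds the optimal value of $W$ by $(4/\sqrt\pi-2+o(1))\,n\psi(\rho)$, which tends to zero. We make no claim about the test accuracy of small filters or deep networks. The case $\Delta=1/4$ remains open, as does the square–disk threshold without the zero-sum constraint.

# Appendices

Throughout, $k$ is large. Implied constants may depend on $C$ and on fixed parameters, but not on $k$ or the shapes. The exponent $\delta>0$ may decrease from line to line. A quantity is *negligible* if it is $O(k^{-m})$ for every $m$. We repeatedly use

$$b_z=b_{-z},\qquad b_z\le|z_1|b_1+|z_2|b_2,\qquad\sum_z(k-b_z)=k^2.\tag{3}$$

At least $2k$ lags satisfy $0<|z|\le n$, so the last identity gives

$$L(S)\ge\beta:=\tau_0n^{4-\eta}.\tag{4}$$

## A PROOF OF THEOREM 1

### A.1 Gaussian Estimates

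Let $\bar\rho=\sup_{z\ne0}|C(z)|$. Then $\bar\rho<1$, since $C$ decays and $|C(z)|=1$ would force $|C(mz)|=1$ for all $m$. Put $\gamma=2/\eta$.

Let $\mathcal R$ consist of the $k\times k$ correlation matrices whose off-diagonal entries have modulus at most $\bar\rho$, and whose rows each have at most $Kt^{-\gamma}$ entries of modulus above $t$, for all $0<t<1$. For a suitable fixed $K$, it contains every convex combination of the correlation matrices of two shapes, however their points are labeled.

Let $Y\sim N(0,R)$ with $R\in\mathcal R$. We use three standard facts. The first two are in Leadbetter et al. (1983, §4.2). Slepian's inequality says that $\mathbb P(\max Y\le u)$ is nondecreasing in the off-diagonal entries. The normal comparison lemma gives, for any index set $V$,

$$\big|\mathbb P(\max_VY\le u)-\Phi(u)^{|V|}\big|\lesssim\sum_{l<m}|R_{lm}|\,e^{-u^2/(1+|R_{lm}|)}.\tag{5}$$

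Finally, the identity of Plackett (1954) is

$$\partial_{R_{ij}}\mathbb P(\max Y\le u)=\varphi_{R_{ij}}(u,u)H_{ij}(u),\qquad H_{ij}(u)=\mathbb P(\max Y\le u\mid Y_i=Y_j=u).$$

Let $T_{ij}(R)$ be the integral of this derivative over $u$. Writing $W(R)=\mathbb E\max Y$ and $R^t=(1-t)R^0+tR^1$, we obtain

$$W(R^0)-W(R^1)=\sum_{i<j}(R^1_{ij}-R^0_{ij})\int_0^1T_{ij}(R^t)\,dt.\tag{6}$$

This extends to singular matrices by continuity. Indeed, a third unit-variance coordinate cannot equal $aY_i+(1-a)Y_j$ when $\bar\rho<1$, so $H_{ij}(u)$ is continuous in $R$ for $u\ne0$.

Put $\ell=\sqrt{\log k}$, and define $v$ by $k(1-\Phi(v))=1$. For a small fixed $\varepsilon>0$, put $u_\pm=\sqrt{2(1\pm\varepsilon)\log k}$.

**Lemma 1.** *Uniformly for $|r|\le\bar\rho$,*

$$\tau(r)\asymp\ell^{-1}(\ell/k)^{2/(1+r)},\qquad|\psi(r)|\lesssim\tau(\max(r,0)).$$

*For fixed $r>0$ we have $\psi(r)\asymp\ell^{-2}\tau(r)$. For $|r|\le\ell^{-2}$ we have $\psi(r)=\tau_0r\,(1+O(\ell^2|r|))$.*

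*Proof.* We have $v\asymp\ell$, $e^{-v^2/2}\asymp\ell/k$, and $\varphi_r(u,u)\asymp e^{-u^2/(1+r)}$. The part $u\ge v$ of the integral defining $\tau$ therefore has the claimed order, $v^{-1}e^{-v^2/(1+r)}$.

For $0\le u\le v$, let $y=(v^2-u^2)/2\ge v(v-u)/2$. Since $e^{u^2/2}(1-\Phi(u))$ decreases, $\Phi(u)^k\le\exp(-e^y)$. The integrand is thus $O(e^{-v^2/(1+r)}e^{-y})$, and this range contributes at most the same order. Negative $u$ contribute $O(2^{-k})$.

The same calculation with the weight $1+u^2$ gives $|\tau'|\lesssim\ell^2\tau$. The claims about $\psi$ follow by integration. ∎

**Lemma 2.** *Uniformly for $R\in\mathcal R$ and $|V|\ge k/2$, the probability $\mathbb P(\max_VY\le u_-+1)$ is negligible.*

*Proof.* Let $\kappa=k^{-\varepsilon/(2\gamma)}$. Greedily select $m\gtrsim k^{1-\varepsilon/2}$ indices of $V$ with pairwise correlations at most $\kappa$. Compare them, by Slepian's inequality, with $\sqrt\kappa\,g_0+\sqrt{1-\kappa}\,g_l$. The probability is at most

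$$\mathbb P(\sqrt\kappa\,g_0<-1)+\Phi\Big(\frac{u_-+2}{\sqrt{1-\kappa}}\Big)^m\le e^{-1/(2\kappa)}+\exp(-k^{\varepsilon/2-o(1)}).\qquad∎$$

**Lemma 3.** *Fix $c_1\in(0,1)$. There is $\delta>0$ such that $T_{ij}(R)\le(1+k^{-\delta})\tau(R_{ij})$ for all $R\in\mathcal R$. If*

$$R_{li}+R_{lj}\le1+R_{ij}-c_1\quad\text{for all }l\ne i,j,\tag{7}$$

*then also $T_{ij}(R)\ge(1-k^{-\delta})\tau(R_{ij})$.*

*Proof.* Write $r=R_{ij}$. The conditional vector has the law of $Z_l+u\mu_l$, where

$$Z_l=Y_l-\mathbb E[Y_l\mid Y_i,Y_j],\qquad\mu_l=\frac{R_{li}+R_{lj}}{1+r}.$$

Fix $\alpha>0$ with $\alpha\gamma<\min\{c_1^2/8,\ 2/(1+\bar\rho)-1\}$. Let $V$ be the set of indices with $|R_{li}|,|R_{lj}|\le k^{-\alpha}$. Its complement has size $O(k^{\alpha\gamma})$.

Suppose that $|u|\le\log k$. Outside the negligible event $\max(|Y_i|,|Y_j|)>\log k$,

$$|Z_l+u\mu_l-Y_l|\le k^{-\alpha/2}\quad\text{for all }l\in V.\tag{8}$$

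By Lemma 2, $H_{ij}(u)$ is negligible for $-\log k\le u\le u_-$. So is $\Phi(u)^k$.

Now let $u_-\le u\le\log k$. Apply (5) at the levels $u\pm k^{-\alpha/2}$, whose squares are at least $2(1-2\varepsilon)\log k$, and split the sum at $|R_{lm}|=k^{-\alpha}$. Together with (8), this shows that the conditional probability of no exceedance in $V$ differs from $\Phi(u)^k$ by at most a constant times

$$k^{1+\alpha\gamma-2(1-2\varepsilon)/(1+\bar\rho)}+k^{4\varepsilon-\alpha}+k^{\alpha\gamma-1}+k^{2\varepsilon-\alpha/2}.$$

The third term uses $|\Phi^{|V|}-\Phi^k|\le(k-|V|)/k$. The fourth uses $(\Phi^k)'\le k^{2\varepsilon}$ at these levels.

Under (7), we have $\mu_l\le1-c_1/2$ for $l\ne i,j$. Since $\operatorname{Var}Z_l\le1$, an exceedance outside $V$ then has conditional probability $O(k^{\alpha\gamma-c_1^2/8})$.

For all small $\varepsilon$, these errors are $O(k^{-\delta_0})$ with $\delta_0>0$ independent of $\varepsilon$. Thus $H_{ij}\le\Phi^k+O(k^{-\delta_0})$ on this range, with the matching lower bound under (7). By Lemma 1,

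$$\int_{u_-}^\infty\varphi_r(u,u)\,du\le k^{2\varepsilon/(1-\bar\rho)+o(1)}\tau(r).$$

The range $|u|>\log k$ contributes negligibly. Choosing $2\varepsilon/(1-\bar\rho)<\delta_0/2$ completes the proof. ∎

### A.2 Cutting One Shape into Another

A bijection $\pi:S\to S'$ *tears* a pair $x,y\in S$ if $\pi(y)-\pi(x)\ne y-x$.

**Lemma 4.** *For any shapes $S,S'$ of size $k$, there is a random bijection $\pi:S\to S'$ such that, for every $z\neq0$, the expected number of torn pairs $x,x+z$ is at most*

$$2(1+\log k)\big(b_z(S)+b_z(S')\big).$$

*The same bound holds for $\pi^{-1}$.*

*Proof.* We run a continuous-time chain on the unmatched sets $A\subset S$ and $A'\subset S'$, of common size $m$. Each translation $y\in\mathbb Z^2$ fires at rate $1/m$. When it fires, every $x\in A$ with $x+y\in A'$ is matched to $x+y$, and both points are removed. Each unmatched point is removed at rate one, so $\mathbb E\,m_t=ke^{-t}$.

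Fix $x,x+z\in A$. Exactly $b_z(A')$ translations remove $x+z$ without removing $x$, and equally many do the reverse. Points therefore enter the count $b_z(A)$ at total rate at most $b_z(A')$. They leave it at total rate $b_z(A)$. The symmetric statement holds for $A'$. Hence $b_z(A)+b_z(A')$ has nonpositive drift, and its expectation never exceeds its initial value $b\ge1$.

A pair is torn only if its points are removed at different times. Pairs at lag $z$ are separated at total rate at most $2b_z(A')$, and $b_z(A')\le m$. The expected number torn is thus at most

$$2\int_0^\infty\min(b,ke^{-t})\,dt\le2b(1+\log k).$$

The construction is symmetric in $S$ and $S'$. ∎

### A.3 The Comparison

*Proof (of Theorem 1).* Put $c_1=(1-\rho_1)/2$ and $\omega=\min(\rho_2,c_1/2)$. Fix $J$ such that $|C(z)|\le\omega$ for $|z|>J/2$. Call a lag *far* if $|z|>J$ and *near* otherwise. Define $h(z)=\psi_1$ for near horizontal lags, $h(z)=\psi_2$ for the other near lags, and $h(z)=|\psi(C(z))|$ for far lags.

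Label $S$ and $S'$ using a bijection, and apply (6) to their correlation matrices. Untorn pairs contribute zero. We claim that a torn pair, with lags $z$ in $S$ and $z'$ in $S'$, contributes

$$\psi(C(z'))-\psi(C(z))+O\big(k^{-\delta}(h(z)+h(z'))\big).\tag{9}$$

The main term is what results from replacing $T_{ij}(R^t)$ by $\tau(R^t_{ij})$. To bound the error, note that in either shape $R_{li}+R_{lj}\le2\rho_1$ for $l\ne i,j$. The bound improves to $\rho_1+\rho_2$ if the lag of the pair is not horizontal, and to $\rho_1+\omega$ if it is far. Bounds valid in both shapes pass to $R^t$.

If both lags are far, then (7) holds for all $t$, and Lemma 3 gives (9).

Otherwise, let $a=1$ if either lag is near and horizontal, and $a=2$ if not. Then

$$h(z)+h(z')\ge\psi_a,\qquad R^t_{ij}\le\rho_a,\qquad R^t_{li}+R^t_{lj}\le\rho_1+\rho_a.$$

When $R^t_{ij}\ge\rho_a-c_1$, condition (7) holds, so $|T_{ij}-\tau(R^t_{ij})|\lesssim k^{-\delta}\tau(\rho_a)$. When $R^t_{ij}<\rho_a-c_1$, Lemmas 1 and 3 show that both terms are $O(k^{-\delta}\psi_a)$. Since $\tau(\rho_a)\asymp\ell^2\psi_a$, this proves (9).

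Next, for $z\ne0$, define a remainder $\chi$ by

$$\psi(C(z))=\psi_1\mathbf 1_{z=\pm e_1}+\psi_2\mathbf 1_{z=\pm e_2}+\tau_0C(z)+\chi(z).$$

The strict inequalities in the Assumption are uniform, because $C$ decays. By Lemma 1 and (3), there is $\delta_1>0$ with $|\chi(z)|b_z(S)\lesssim k^{-\delta_1}|z|P(S)$. We use this for $|z|\le k^{\delta_1/6}$. For longer lags, Lemma 1 gives

$$|\chi(z)|\lesssim\tau_0\ell^2C(z)^2\lesssim k^{-\delta}\tau_0|z|^{-\eta}.$$

Consequently, using (4),

$$\sum_{0<|z|\le n}|\chi(z)|b_z(S)+k^2\sup_{|z|>n}|\chi(z)|\lesssim k^{-\delta}\big(P(S)+L(S)\big).\tag{10}$$

The same expression with $h$ in place of $|\chi|$ is $O(P(S)+L(S))$. Indeed, near lags contribute $O(P(S))$, and $h\le\tau_0|C|+|\chi|$ on far lags.

Now average over the bijection of Lemma 4. Use that lemma for $|z|\le n$, and bound the number of longer pairs by $k^2$. After decreasing $\delta$ to absorb $\log k$, the errors in (9) sum to the order of the right side of (2). The main terms sum to

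$$\frac12\sum_{z\ne0}\psi(C(z))\big(b_z(S)-b_z(S')\big).$$

Since $\operatorname{Var}(\sum_SX)=\sum_zC(z)(k-b_z(S))$, this equals $\mathcal E(S)-\mathcal E(S')$ plus the contribution of $\chi$. That contribution is bounded by (3) and (10). ∎

## B PROOFS OF THEOREMS 2 AND 3

*Proof (of Theorems 3 and 2(a)).* Decreasing $\eta$ if necessary, assume that $\eta_c(\rho_2)<\eta<3$. By (3) and Lemma 1, every shape satisfies

$$L(S)\lesssim\tau_0n^{3-\eta}P(S)/\psi_2=k^{(\eta_c(\rho_2)-\eta)/2+o(1)}P(S).$$

By Theorem 1, an optimal $S$ therefore minimizes $P$ up to a factor $1+o(1)$.

Put $w_*=\sqrt{k\psi_1/\psi_2}$ and $h_*=k/w_*$. Both tend to infinity, because $0\le\theta<1$. The functional $P$ is proportional to $b_1/h_*+b_2/w_*$. Comparing with the shape obtained by filling rows of width $\lceil w_*\rceil$ gives

$$b_1(S)/h_*+b_2(S)/w_*\le2+o(1).$$

Let the connected components of $S$ have sizes $m_j$ and bounding boxes $w_j\times h_j$. Then

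$$2\sum_j\sqrt{m_j/k}\le\sum_j\big(h_j/h_*+w_j/w_*\big)\le2+o(1).$$

Since $\sum_jm_j=k$, the largest component has $(1-o(1))k$ points. Its box satisfies $h_j/h_*+w_j/w_*\le2+o(1)$ and $h_jw_j\ge(1-o(1))h_*w_*$. Hence $h_j\sim h_*$ and $w_j\sim w_*$, and $S$ differs from this box by $o(k)$ points. Theorem 2(a) is the case $\psi_1=\psi_2$. ∎

For the disk we need a rearrangement inequality. For $E\subset\mathbb R^2$ of area one, let $I_t(E)=\iint_{E\times E}\mathbf 1_{|x-y|\le t}\,dx\,dy$, and let $B$ be a disk of area one. Riesz's inequality says that $I_t(E)\le I_t(B)$ for all $t$. Its stable form (Christ, 2017; Frank & Lieb, 2019, Theorem 1) gives $c>0$ such that

$$I_t(B)-I_t(E)\ge c\inf_a|E\triangle(B+a)|^2\qquad(1/2\le t\le1).\tag{11}$$

*Proof (of Theorem 2(b)).* Let $S$ be optimal, and let $S'$ consist of $k$ lattice points nearest the origin. Then $b_z(S')\lesssim n|z|$. Since $\eta<3$, this gives $L(S')\lesssim\beta$. By Lemma 1,

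$$P(S')\asymp\ell^{2/(1+\rho)-3}k^{-\eta_c/2},\qquad\beta\asymp\ell\,k^{-\eta/2}.$$

Thus $P(S')=o(\beta)$, including when $\eta=\eta_c$. Put

$$D=\sum_{z\ne0}|z|^{-\eta}\big(b_z(S)-b_z(S')\big).$$

We replace $C(z)$ by $c_0|z|^{-\eta}$ in $\mathcal E(S)-\mathcal E(S')$. For any $\zeta>0$, the two differ by more than $\zeta|z|^{-\eta}$ at only finitely many lags. These lags contribute an error $o(P(S)+P(S'))$, because $\tau_0=o(\psi_1)$. The other lags contribute at most $\zeta(L(S)+L(S')+2\beta)$. Theorem 1 and (4) now give

$$0\ge W(S)-W(S')\ge(1-o(1))P(S)+\tfrac12c_0\tau_0D-o(L(S)).$$

By (3), we also have $\tau_0D\ge L(S)-L(S')-\beta$. It follows that $L(S)=O(\beta)$, and then that $D\le o(n^{4-\eta})$.

The layer-cake formula gives

$$\frac{D}{n^{4-\eta}}=\eta\int_0^\infty t^{-\eta-1}d_k(t)\,dt,\qquad d_k(t)=\frac1{k^2}\sum_{|z|\le tn}\big(b_z(S)-b_z(S')\big).$$

By (3) and $b_z(S')\lesssim n|z|$, we have $d_k(t)\ge-O(\min(1,t^3))$. This lower bound is integrable against $t^{-\eta-1}$.

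Let $E_k=(S+[0,1)^2)/n$. The number $k^2d_k(t)$ counts the ordered pairs within distance $tn$ in $S'$, minus those in $S$. For fixed $t$, therefore,

$$d_k(t)=I_t(B)-I_t(E_k)+o(1),$$

since discretization affects only lags in an annulus of width $O(1/n)$. By Riesz's inequality, $\liminf d_k(t)\ge0$.

Suppose that $\inf_a|E_k\triangle(B+a)|$ stayed bounded away from zero along a subsequence. Then (11) and Fatou's lemma would give $\liminf D/n^{4-\eta}>0$ along it, a contradiction. ∎

## C PROOF OF THEOREM 4

### C.1 Counting Patterns

Suppose that $S$ meets $w$ columns and $h$ rows. Then $h\le b_1$, $w\le b_2$ and $wh\ge k$. Hence the *excess* $s=b_1+b_2-2n$ is nonnegative, and it vanishes only for the $n\times n$ square.

For a finite set $A$ with $|A|\ge2$, let $\nu_A(S)$ count the translates of $A$ contained in $S$. Let $a_1,a_2$ be the diameters of its two coordinate projections, and put $d_A=\max(a_1,a_2)$.

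**Lemma 5.** $\ \nu_A(S)=k-(a_1+a_2)n+O\big(d_A^3(1+s+\sqrt{ns})\big).$

*Proof.* Assume that $0\in A$ and write $d=d_A$. Put $f_A(x)=\mathbf 1_{x\in S}-\mathbf 1_{x+A\subset S}$, so that $k-\nu_A=\sum_xf_A(x)$. A *boundary bond* is a pair of nearest neighbors with exactly one point in $S$.

If $f_A(x)\ne0$, the window $x+[-d,d]^2$ contains a boundary bond. Thus $k-\nu_A\lesssim d^2(n+s)$, which proves the lemma when $s>n$ or $n<6d$.

Assume that neither holds, and put $m=1+\sqrt{ns}$. The inequalities preceding the lemma give

$$(b_1-h)+(b_2-w)\le s,\qquad w,h\ge n/3,\qquad b_1,b_2=n+O(m).$$

The product of the occupied rows and columns contains $wh-k\le2ns$ points outside $S$, which we call holes.

We first show that only $O(m)$ rows differ from the next row. Let $S_y\subset\mathbb Z$ be row $y$, and let $M=\max_y|S_y|$. Counting holes gives $w-M\le6s$, so

$$\sum_y|S_y\triangle S_{y+1}|=2b_2\le2M+14s.$$

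Consider the steps at which $|S_y|$ sets a strict record, scanning from below or from above. The two sets of steps are disjoint, and each contributes at least $M$ to the sum. At most $14s$ other steps can therefore contribute. Moreover, $j$ records in one direction force at least $j(j-1)/2$ holes. So there are $O(m)$ changes of row in all.

Let $A_1,A_2$ be the projections of $A$ onto the two axes. If the window of $x$ lacks either horizontal or vertical boundary bonds, then $f_A(x)=f_{A_1}(x)+f_{A_2}(x)$. If it has both kinds, it contains a horizontal boundary bond in a row within $2d$ of a change. There are $O(dm)$ such rows, and they carry $O(dm+s)$ horizontal boundary bonds because $b_1-h\le s$. The identity thus fails at only $O(d^3m)$ points.

Finally, each maximal horizontal run of $S$ contributes at most $a_1$ to $\sum f_{A_1}$. It contributes exactly $a_1$ if it is alone in its row and has length at least $d$. At most $2s$ runs share a row with another run. At most $12s$ occupied rows have fewer than $d$ points, since each has at least $n/6$ holes. Hence

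$$\sum f_{A_1}=a_1b_1+O(ds)=a_1n+O(dm).$$

The same argument applies to $A_2$. ∎

### C.2 Cluster Expansion

Put $\sigma=\sum_z|C(z)|$. Fix a small $\varepsilon>0$, and let $r=\lceil k^\varepsilon\rceil$. The tail $t=\sum_{\|z\|_\infty>r}|C(z)|$ is negligible.

The function $t\mathbf 1_{z=0}-C(z)\mathbf 1_{\|z\|_\infty>r}$ has nonnegative Fourier transform. Add to $X$ an independent Gaussian field with this covariance, and divide by $\sqrt{1+t}$. This changes every $W(S)$ negligibly. The new correlations are $C(z)/(1+t)$ for $0<\|z\|_\infty\le r$, and zero beyond. We work with this field from now on.

Write

$$F_S(u)=\mathbb P(\max_SX\le u),\qquad p_z(u)=\mathbb P(X(0)>u,\ X(z)>u).$$

If the pair has correlation $c$ and $u\ge1$, then

$$u^{-2}e^{-u^2/(1+c)}\lesssim p_z(u)\le e^{-u^2/(1+c)}.\tag{12}$$

The upper bound follows by considering the sum of the pair, and the lower bound by integrating over $[u,u+1/u]^2$.

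**Lemma 6.** *Let $\mathcal D$ be a fixed finite set of nonzero lags, no two of them opposite, and let $\rho_*\ge0$. Suppose that for $u\ge u_-$ every triple of points, and every pair with lag outside $\pm\mathcal D$, jointly exceeds $u$ with probability at most $e^{-u^2/(1+\rho_*)}$. Then for shapes $S,S'$ of size $k$ with excesses at most $s$, and all $u\ge u_-$,*

$$\log\frac{F_{S'}(u)}{F_S(u)}=\sum_{z\in\mathcal D}p_z(u)\big(b_z(S)-b_z(S')\big)+O\Big(k^{K_1\varepsilon}e^{-u^2/(1+\rho_*)}(1+s+\sqrt{ns})\Big),$$

*where $K_1$ does not depend on $\varepsilon$.*

*Proof.* Here two points are adjacent if their $\ell_\infty$ distance is at most $r$. Put $q=(2r+1)^2$ and $\Lambda=e^{u^2/(4\sigma)}$. For small $\varepsilon$ we have $q\le\Lambda^{1/10}$. At most $(eq)^m$ connected sets of size $m$ contain a given point. Since $\operatorname{Var}(\sum_AX)\le\sigma|A|$, we have $\mathbb P(X>u\text{ on }A)\le\Lambda^{-2|A|}$.

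For complex $|\lambda|\le\Lambda$, define

$$Z_B(\lambda)=\mathbb E\prod_{x\in B}\big(1-\lambda\mathbf 1_{X(x)>u}\big).$$

We show by induction on $|B|$ that $Z_B\ne0$ and $|Z_B/Z_{B\setminus x}-1|\le1/q$ for $x\in B$. Expanding the product and isolating the component of $x$ gives

$$Z_B-Z_{B\setminus x}=\sum_{\substack{x\in A\subset B\\A\text{ connected}}}(-\lambda)^{|A|}\,\mathbb P(X>u\text{ on }A)\,Z_{B\setminus A^+},$$

where $A^+$ is $A$ together with its neighbors. By induction, $|Z_{B\setminus A^+}/Z_{B\setminus x}|\le(1-1/q)^{-q|A|}\le4^{|A|}$. The inequality $\sum_{m\ge1}(4eq/\Lambda)^m\le1/q$ closes the induction.

It follows that

$$U_\lambda(A)=\sum_{B\subset A}(-1)^{|A\setminus B|}\log Z_B(\lambda)$$

is analytic and bounded by $4^{|A|}$ on this disk. By independence, it vanishes unless $A$ is connected. It also vanishes to order $|A|$ at $\lambda=0$: if each point is given its own variable, the sum is zero whenever one variable is zero. Schwarz's lemma gives $|U_1(A)|\le(4/\Lambda)^{|A|}$. With $m_0=\lceil8\sigma\rceil$, and since $d_A\le r|A|$ for connected $A$,

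$$\sum_{A\ni0,\ |A|>m_0}d_A^3|U_1(A)|\lesssim\Lambda^{-m_0/2}\le e^{-u^2}.$$

For $|B|\le m_0$, the Bonferroni inequalities and $(1-\Phi(u))^2\le e^{-u^2}$ give

$$\log F_B(u)=-|B|(1-\Phi(u))+\sum_{\{x,y\}\subset B}p_{x-y}(u)+O\big(e^{-u^2/(1+\rho_*)}\big).$$

Define $U'(A)=U_1(A)-p_z$ if $A$ is a pair at lag $z\in\mathcal D$, and $U'(A)=U_1(A)$ otherwise. Then $|U'(A)|\lesssim e^{-u^2/(1+\rho_*)}$ for $2\le|A|\le m_0$. Counting connected sets gives

$$\sum_{A\ni0,\ |A|\ge2}d_A^3|U'(A)|\lesssim k^{K_1\varepsilon}e^{-u^2/(1+\rho_*)}.$$

By Möbius inversion, $\log F_S=\sum_{A\subset S}U_1(A)$. Group the terms into translation classes, subtract the expansions for the two shapes, and apply Lemma 5 to the terms $U'$. ∎

### C.3 The Threshold

*Proof (of Theorem 4).* We use $W(S)-W(S')=\int(F_{S'}-F_S)\,du$. The range $u<u_-$ is negligible, by Lemma 2 and $F_S\le\Phi$. On the interval $I=[v+2/v,\,v+3/v]$, a union bound gives $F_S\ge1/2$ for every shape of size $k$.

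*(a)* Every triple contains a pair that are not nearest neighbors. Lemma 6 therefore applies with $\mathcal D=\{e_1,e_2\}$ and $\rho_*=\rho'$. Write $p=p_{e_1}=p_{e_2}$.

Let $S'$ minimize the perimeter. Filling rows of width $\lceil n\rceil$ shows that its excess satisfies $s'\le2$. If $S$ has larger perimeter, then $s-s'\ge\max(1,s/3)$, and

$$\log(F_{S'}/F_S)\ge(s-s')\Big(p-O\big(k^{1/4+K_1\varepsilon}e^{-u^2/(1+\rho')}\big)\Big).$$

By (12), $p\,e^{u^2/(1+\rho')}\ge k^{(1-\varepsilon)\Delta-o(1)}$ for all $u\ge u_-$. Since $\Delta>1/4$, for small $\varepsilon$ the logarithm is at least $p/2$ throughout this range. Integrating over $I$ gives $W(S)-W(S')\ge k^{-2/(1+\rho)-o(1)}$, which dominates all negligible errors. So $S$ is not optimal. When $n$ is an integer, the only shape of excess zero is the square.

*(b)* Take $\mathcal D=\{e_1,e_2,e_1+e_2,e_1-e_2\}$. We check the hypothesis of Lemma 6 for some fixed $\rho_*<\rho'$. Only triples $x,y,w$ in which $x,y$ are diagonal neighbors need attention. The variance of

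$$\tfrac{1-a}{2}\big(X(x)+X(y)\big)+aX(w)$$

at $a=0$ is $(1+\rho')/2$, and its derivative there is $C(w-x)+C(w-y)-1-\rho'$, both up to negligible terms.

The derivative is at most $2\rho-1-\rho'$, which is negative. Indeed, $4(1+\rho'-2\rho)$ is the variance of the alternating sum of the original field over a $2\times2$ block, and this is positive because that field has a spectral density. A small fixed $a>0$ now gives the required bound on triples.

Let $Q$ be the $n\times n$ square, and let $j\sim\sqrt{2n}$ be the largest integer with $j(j+1)/2\le n$. Start with $n$ rows of length $n+1$. From the right ends of the last $j$ rows, remove respectively

$$1,\ 2,\ \dots,\ j-1,\ n-j(j-1)/2$$

points. The resulting shape $S'$ has $n^2$ points and excess one.

Two consecutive left-aligned rows of lengths $l\ge l'$ contain $2(l'-1)+\mathbf 1_{l>l'}$ diagonal pairs. So $S'$ has $j-2$ more diagonal pairs than $Q$, and one fewer nearest-neighbor pair. Write $p'=p_{e_1+e_2}$. For small $\varepsilon$, the error in Lemma 6 is $o(\sqrt n\,p')$ by (12). Hence

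$$\log(F_{S'}/F_Q)\ge\sqrt n\,p'-p\qquad(u\ge u_-).$$

On $[u_-,u_+]$ we have $p/p'\le k^{(1+\varepsilon)\Delta+o(1)}=o(\sqrt n)$ for small $\varepsilon$, because $\Delta<1/4$. The integrand $F_{S'}-F_Q$ is positive there, and $I$ contributes at least $k^{1/4-\Delta-o(1)}k^{-2/(1+\rho)}$. The range $u>u_+$ loses at most $\int_{u_+}^\infty p\le k^{-2/(1+\rho)}$. Therefore $W(S')<W(Q)$.

Without the zero-sum constraint, (1) holds with $\mathbb E\max_S|X|$ in place of $W(S)$. Replace each event $\{X(x)>u\}$ in this appendix by $\{|X(x)|>u\}$, and split joint events according to signs. When $C\ge0$, changing signs can only lower correlations. The upper bounds on joint exceedances therefore acquire at most a factor $2^{|A|}$, which the constants and the convergent series absorb. The lower bound in (12), Lemma 2, and the bound $F_S\ge1/2$ on $I$ remain valid. Both conclusions follow as above. ∎
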